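\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\SetKwInput{KwInput}{Input}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\hbs}[1]{\hat{\boldsymbol{#1}}}
\newcommand{\base}{\mathcal{B}}
\newcommand{\fl}{\operatorname{fl}}

\begin{document}

\title{Correctness of Precision Boosting without Backward Error Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Precision Boosting without Backward Error Analysis}
\institute{}
\maketitle

\begin{abstract}
Exact linear programming solvers often run the simplex method in floating-point arithmetic, check the final basis over the rationals, and raise the precision if the check fails.
Casablanca, Sidaway, Soudjani and Zuliani justified this strategy by proving that, for a suitable precision and tolerance, the simplex method with Bartels--Golub updates takes the same decisions as in exact arithmetic.
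Their proof rests on a backward error analysis of the update.
We replace it by one induction over the executed instructions, whose only numerical ingredient is an error bound for a single scalar operation.
The new proof also covers the Forrest--Tomlin update, and it recovers the delta-completeness of precision boosting.
Finally, we show that the tolerance in the ratio test, which the original proof uses but its pseudocode omits, is necessary.
\keywords{Linear programming \and Precision boosting \and Simplex method \and Rounding errors}
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a linear program (LP) is solved as a step in a proof or a verification task, its answer has to be exactly right.
Rational arithmetic guarantees this, but it is slow.
Precision boosting~\cite{acde} therefore leaves the search for an optimal basis to floating-point arithmetic and uses rationals only to check the result.
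After a failed check, the search is repeated with more digits and a smaller tolerance.
The checks make every answer sound.
What needs proof is that some attempt succeeds.

\paragraph{\textbf{Related Work}}
Gleixner and Steffy~\cite{gs} showed how to solve LPs exactly by iterative refinement, given a limited-precision oracle.
Eifler, Nicolas-Thouvenin and Gleixner~\cite[Section~3.3]{eng} pointed out that pure precision boosting had no convergence proof.
They expected that the tolerance would have to shrink more slowly than the roundoff, and they singled out the Bartels--Golub update~\cite{bg} because it is backward stable~\cite{bartels}.
Sidaway's thesis~\cite{sidaway} develops $\delta$-complete LP algorithms.

The closest work is that of Casablanca, Sidaway, Soudjani and Zuliani.
Their main result~\cite[Theorem~3]{cssz} says that the floating-point simplex method reproduces every decision of the exact one when its parameters are chosen appropriately.
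They derive thirteen norm bounds for the factors and their perturbations, combine them into a backward error for the basis, and pass to forward errors by a Neumann series.
They then treat the reduced costs, the ratios and the three kinds of decision in turn.

We keep their idea of placing the tolerance above the errors and below the finitely many positive exact values.
Two other ideas we use are also older.
Comparing a pivoted elimination with an exact one that makes the same row interchanges is standard in numerical analysis~\cite[Chapter~9]{higham}.
Following an exact computation step by step at high precision is the basis of the stabilization theory of Shirayanagi and Sweedler~\cite{ss95,ss98}.
That theory changes the algorithm: it computes with intervals and, before each test, rewrites an interval containing zero to zero.
The algorithm studied here has no such protection in its partial pivoting, so it need not follow the exact execution there.

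\paragraph{\textbf{Contributions}}
We give a short, self-contained proof of~\cite[Theorem~3]{cssz}.
The key observation is that partial pivoting need not choose the same entry as in exact arithmetic.
It only has to choose an entry whose exact value is nonzero, because all such choices lead to the same simplex decisions.
The whole proof consists of Lemma~\ref{lm:free}, which involves no rounding, Lemma~\ref{lm:operation}, which concerns one scalar operation, and the induction in Theorem~\ref{thm:correct}.
It uses no matrix norms, growth factors or stability results.
For this reason it also applies to the Forrest--Tomlin update~\cite{ft}, which the analysis in~\cite{cssz} leaves out.

One point of the statement needs care.
The proof in~\cite[Appendix~B.18]{cssz} regards all ratios within the tolerance of the minimum as tied, whereas the pseudocode there takes a plain minimum.
We prove the theorem for the test used in that proof.
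For the plain minimum, we show that the theorem holds when the exact run has no tied ratios (Remark~\ref{rem:plain}) and is false in general (Appendix~\ref{app:ties}).

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{\textbf{Notation}}
Matrices and vectors are set in bold, $\bs A_{:,j}$ is column $j$ of $\bs A$, and vector inequalities hold entry by entry.
A hat marks a quantity computed in floating-point arithmetic.

\subsection{Floating-Point Arithmetic}

We use the same model as~\cite{cssz}; see~\cite[Section~2.2]{higham}.

\begin{definition}[Standard model]
\label{def:model}
At unit roundoff $\epsilon$, an input conversion or an operation $+,-,\times,/$ with exact result $w$ returns
\[
  \fl(w)=w(1+\eta), \qquad |\eta|\le\epsilon .
\]
There is no overflow or underflow, and comparisons, copies and sign changes are exact.
\end{definition}

The error $\eta$ may change from one operation to the next, and it may be zero.
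We count the minimum of two numbers as a further operation, with $\eta=0$.

\subsection{Linear Programs and Simplex Pivots}
\label{sec:lp}

Let $\bs A\in\Q^{m\times n}$ have full row rank, and let $\bs b\in\Q^m$ and $\bs c\in\Q^n$.
We consider
\begin{equation}
\label{eq:lp}
  \min\{\bs c^T\bs x \mid \bs A\bs x=\bs b,\ \bs x\ge\bs 0\}.
\end{equation}
A \emph{basis} is a list $\base$ of $m$ column indices for which $\bs B=\bs A_{\base}$ is nonsingular.
Together with a column index $e$, it determines
\begin{equation}
\label{eq:vectors}
  \bs z=\bs B^{-1}\bs b,\qquad
  \bs y=\bs B^{-T}\bs c_{\base},\qquad
  \bs r=\bs c-\bs A^T\bs y,\qquad
  \bs d=\bs B^{-1}\bs A_{:,e}.
\end{equation}
Suppose that the basis is \emph{feasible}, that is, $\bs z\ge\bs 0$.
If $\bs r\ge\bs 0$, it is optimal, with value $\bs c_{\base}^T\bs z=\bs b^T\bs y$.
Otherwise the simplex method picks $e$ with $r_e<0$.
If $\bs d\le\bs 0$, the LP is unbounded.
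If not, the method picks a position $l$ minimizing $z_l/d_l$ subject to $d_l>0$, deletes $\base_l$ and appends $e$.
This multiplies $|\det\bs B|$ by $d_l$ and gives another feasible basis.

\emph{Bland's rule} takes the smallest eligible $e$ and, among the minimizers $l$, the one with the smallest $\base_l$.
Under this rule no set of basic indices is repeated~\cite{bland}, so the method stops within $2^n$ iterations.
We need this fact only in Section~\ref{sec:delta}.

\subsection{Bartels--Golub Basis Updates}
\label{sec:bg}

The basis matrix is represented by an upper triangular matrix $\bs U$ and a stored product $\bs T$ of elementary row operations, intended to satisfy $\bs T\bs B=\bs U$.
In the notation of~\cite{cssz}, $\bs T=\bs G^{-1}\bs L^{-1}\bs\Pi$.
Systems with $\bs B$ and $\bs B^T$ and right-hand side $\bs v$ are solved by evaluating
\begin{equation}
\label{eq:solves}
  \bs U^{-1}(\bs T\bs v) \qquad\text{and}\qquad \bs T^T(\bs U^{-T}\bs v),
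\end{equation}
respectively.
Applying the factors of $\bs T$ needs no division, and substitution with $\bs U$ divides only by its diagonal entries.
Sums may be accumulated in any fixed order.

The factors come from Gaussian elimination on a working matrix $\bs H$.
Step $j$ begins with a \emph{pivot search}, which selects an entry of largest absolute value among the \emph{candidates} $H_{j,j},\dots,H_{m,j}$.
The selected row is exchanged with row $j$.
For each $i>j$, row $j$ times $H_{i,j}/H_{j,j}$ is then subtracted from row $i$, and $H_{i,j}$ is set to zero.
These row operations are recorded in $\bs T$, and the final $\bs H$ becomes $\bs U$.

The initial factorization starts from $\bs T=\bs I$ and $\bs H=\bs B$.
An update keeps $\bs T$ and forms $\bs H$ by deleting column $l$ of $\bs U$ and appending $\bs T\bs A_{:,e}$.
By the zero pattern of this matrix, only steps $j=l,\dots,m-1$ are needed, and step $j$ involves only rows $j$ and $j+1$.

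\section{Exact Analysis of the Basis Updates}
\label{sec:exact}

All we need to know about the update is that, in exact arithmetic, it works with any nonzero pivots.

\begin{lemma}[Free pivoting]
\label{lm:free}
Carry out the factorization and a sequence of updates in exact arithmetic, with all basis matrices nonsingular.
Let each pivot search return an arbitrary nonzero candidate.
Then such a candidate always exists, no division by zero occurs, and~\eqref{eq:solves} yields $\bs B^{-1}\bs v$ and $\bs B^{-T}\bs v$.
\end{lemma}

\begin{proof}
Let $\bs B$ be the basis matrix being factorized.
The identity $\bs T\bs B=\bs H$ holds initially.
It is preserved by each row operation and by the column exchange that starts an update.
Since $\bs T$ is invertible, $\bs H$ is always nonsingular.
If all candidates at step $j$ were zero, the first $j$ columns of $\bs H$ would be supported on its first $j-1$ rows, which is impossible.
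At the end, $\bs U=\bs T\bs B$ is triangular and nonsingular.
Its diagonal entries are therefore nonzero, and $\bs B^{-1}=\bs U^{-1}\bs T$.
\qed
\end{proof}

\section{Tolerance-Aware Floating-Point Simplex}
\label{sec:simplex}

Algorithm~\ref{alg:simplex} restates~\cite[Algorithm~1]{cssz} with the ratio test of~\cite[Appendix~B.18]{cssz}.
The subtraction in line~\ref{line:J} may be exact or rounded.
Line~\ref{line:l} may use any fixed rule that depends only on $J$ and $\base$, such as the smallest position, as in~\cite{cssz}, or Bland's rule.
A division by zero makes the algorithm return \underline{error}, so it always terminates.
The \emph{exact run} is the run with $\epsilon=\tau=0$.

\begin{algorithm}[ht]
\caption{Floating-point simplex method with tolerance $\tau$}
\label{alg:simplex}
\KwInput{$\bs A,\bs b,\bs c$, a feasible basis $\base$, unit roundoff $\epsilon$, tolerance $\tau$}
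Round $\bs A,\bs b,\bs c$ and factorize $\hbs A_{\base}$\;
\For{at most $2^n$ iterations}{
  Compute $\hbs z,\hbs y,\hbs r$ by~\eqref{eq:vectors} and~\eqref{eq:solves}\;
  $E\gets\{j \mid -\hat r_j>\tau\}$\label{line:E}\;
  \lIf{$E=\emptyset$}{\Return \underline{optimal}, $\base$}
  $e\gets\min E$, and compute $\hbs d$ by~\eqref{eq:vectors} and~\eqref{eq:solves}\;
  $D\gets\{i \mid \hat d_i>\tau\}$\label{line:D}\;
  \lIf{$D=\emptyset$}{\Return \underline{unbounded}, $\base$, $e$}
  $\hat u_i\gets\fl(\hat z_i/\hat d_i)$ for $i\in D$, and $\hat\mu\gets\min_{i\in D}\hat u_i$\;
  $J\gets D\setminus\{i\in D \mid \hat u_i-\hat\mu>\tau\}$\label{line:J}\;
  Choose $l\in J$ by the tie-breaking rule\label{line:l}\;
  Delete $\base_l$, append $e$, and update the factors\;
}
\Return \underline{error}\;
\end{algorithm}

Computed numbers influence the control flow in just two ways.
One is through the pivot searches.
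The other is through the \emph{sign tests} in lines~\ref{line:E}, \ref{line:D} and~\ref{line:J}, all of which have the form $\hat x>\tau$.

\subsection{Error Bound for a Single Operation}
\label{sec:operation}

Fix the LP and the initial basis.
A \emph{free run} is a run with $\epsilon=\tau=0$ in which each pivot search may return any nonzero candidate.
By Lemma~\ref{lm:free} and induction on the iterations, such a run never gets stuck and never divides by zero.
Indeed, at each basis it computes exactly the vectors~\eqref{eq:vectors}, and $d_l>0$ makes the next basis matrix nonsingular.
These vectors do not depend on the outcomes of the pivot searches.
Hence \emph{every free run has the same bases and the same sets $E,D,J$ as the exact run.}

The length of a free run is bounded, and each search has at most $m$ outcomes, so there are finitely many free runs.
We can therefore fix integers $N,M\ge1$ such that each free run performs at most $N$ operations, input conversions included, and each number $x$ occurring in it satisfies
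\begin{equation}
\label{eq:gap}
  x=0 \qquad\text{or}\qquad 1/M\le|x|\le M .
\end{equation}

\begin{lemma}[Single-operation error bound]
\label{lm:operation}
Let $w=p\odot q$ be an operation of a free run, and let $\epsilon\le h\le 1/(2M)$.
If $|\hat p-p|\le h$ and $|\hat q-q|\le h$, then $\fl(\hat p\odot\hat q)$ is defined and differs from $w$ by at most $9M^2h$.
The same bound holds for the conversion of an input $w$.
\end{lemma}

\begin{proof}
Before rounding, the error is at most $2h$ for a sum, difference or minimum, and at most $(2M+h)h$ for a product.
For a quotient we have $q\ne0$, so $|\hat q|\ge1/(2M)$ by~\eqref{eq:gap}, and
\[
  \left|\frac{\hat p}{\hat q}-w\right|
  =\frac{|(\hat p-p)-w(\hat q-q)|}{|\hat q|}
  \le 2M(1+M)h .
\]
Each of these bounds is at most $4M^2h$.
Rounding adds at most $\epsilon(M+4M^2h)\le5M^2h$.
A conversion has error at most $\epsilon M\le Mh$.
\qed
\end{proof}

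\subsection{Correctness}

We now show that an accurate enough floating-point run follows some free run.

\begin{theorem}[Correctness]
\label{thm:correct}
For every LP~\eqref{eq:lp} and feasible basis $\base$, there are rational constants $\tau^\star>0$ and $K>1$ with the following property.
If
\begin{equation}
\label{eq:window}
  0<K\epsilon\le\tau\le\tau^\star ,
\end{equation}
then Algorithm~\ref{alg:simplex} never divides by zero, and at every iteration it agrees with the exact run on
(I)~optimality and the entering variable,
(II)~unboundedness, and
(III)~the leaving variable.
In particular, it visits the same bases and returns the same output.
\end{theorem}

\begin{proof}
Take $\tau^\star=1/(3M)$ and $K=(9M^2)^N$.
Put $h_k=(9M^2)^k\epsilon$, so that $\epsilon\le h_k\le\tau<1/(2M)$ for $0\le k\le N$.
If $x$ occurs in a free run and $|\hat x-x|\le\tau$, then~\eqref{eq:gap} gives
\begin{equation}
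\label{eq:signs}
  \hat x>\tau\iff x>0,
  \qquad\qquad
  |\hat x|>\tau\iff x\ne0 .
\end{equation}

We claim that each initial segment of the floating-point run matches an initial segment of some free run, in the following sense.
The two execute the same instructions, with the same test outcomes and pivot positions, and corresponding numbers differ by at most $h_k$, where $k$ counts the operations performed so far.

This is clear for the empty segment.
Suppose that it holds for a given segment.
Then $k\le N$, because a free run has performed these operations, so~\eqref{eq:signs} applies to every number computed so far.
Both runs face the same next instruction.
Copies, sign changes, assignments of zero and work on indices add no error, which leaves three cases.
\begin{itemize}
\item \emph{An operation.}
By Lemma~\ref{lm:operation} with $h=h_k$, it is defined and its error is at most $h_{k+1}$.
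\item \emph{A sign test.}
By~\eqref{eq:signs}, it has the same outcome in both runs.
\item \emph{A pivot search.}
By Lemma~\ref{lm:free}, some candidate $x$ of the free run is nonzero, so $|\hat x|>\tau$.
The candidate $\hat p$ selected by the floating-point run then satisfies $|\hat p|\ge|\hat x|>\tau$, so $p\ne0$.
A free run is allowed to select $p$, and we continue with one that does.
\end{itemize}
This proves the claim.
The entire floating-point run thus matches a free run, whose bases and sets $E,D,J$ are those of the exact run.
\qed
\end{proof}

Taking $\epsilon^\star=\tau^\star/K$ gives~\cite[Theorem~3]{cssz}.
Condition~\eqref{eq:window} also gives the extension to smaller parameters in~\cite[Remark~1]{cssz}.

\begin{remark}[Larger tolerances]
Let $g$ be the least positive number that the exact run submits to a sign test, or $\infty$ if there is none.
Any $\tau\in(0,g)$ works once $K\epsilon<\min\{\tau,\,g-\tau,\,1/(2M)\}$.
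The errors in the induction are at most $K\epsilon$, so the sign tests remain correct, and in the pivot case we use the threshold $1/(2M)$ in place of $\tau$.
This range contains all the tolerances admitted in~\cite[Section~4.1]{cssz}.
\end{remark}

\begin{remark}[Other updates]
The Forrest--Tomlin update~\cite{ft} is the elimination of Section~\ref{sec:bg} in which every step of an update selects $H_{j+1,j}$, regardless of its size.
This entry is a diagonal entry of the previous $\bs U$, so it is nonzero in a free run.
The pivot case of the proof needs nothing more, and Theorem~\ref{thm:correct} holds for this update too.
Refactorizing at prescribed iterations changes only the constants $M$ and $N$.
\end{remark}

\begin{remark}[Plain ratio test]
\label{rem:plain}
Line~17 of~\cite[Algorithm~1]{cssz}, read literally, takes the first $l\in D$ with $\hat u_l=\hat\mu$.
This position belongs to $J$.
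If we also let free runs choose any $l\in J$, there are still finitely many of them.
The same induction then shows that the algorithm finds the exact sets $E,D,J$ at every basis it visits.
It can therefore leave the exact run only by breaking an exact tie differently, and Theorem~\ref{thm:correct} holds for it whenever each ratio test of the exact run has a unique minimizer.
Appendix~\ref{app:ties} shows that this proviso cannot be dropped.
\end{remark}

\section{Delta-Complete Linear Programming}
\label{sec:delta}

Theorem~\ref{thm:correct} assumes a feasible basis, and its constants are not known in advance.
The boosting procedure of~\cite[Algorithms~2 and~3]{cssz} removes both obstacles.
For completeness we deduce its guarantees~\cite[Theorems~4 and~5]{cssz}, following the argument given there.

\begin{definition}[$\delta$-completeness~\cite{cssz}]
For $\delta\ge0$, a \emph{$\delta$-optimality certificate} consists of a feasible point $\bs x$ of~\eqref{eq:lp} and a vector $\bs y$ with $\bs A^T\bs y\le\bs c$ and $\bs c^T\bs x-\bs b^T\bs y\le\delta$.
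An algorithm is \emph{$\delta$-complete} if it reports \underline{infeasible} on every infeasible LP, reports \underline{unbounded} on every unbounded LP, and returns such a certificate on all others.
\end{definition}

The procedure goes through a sequence of pairs $(\epsilon,\tau)$ with $0<\epsilon<\tau$ and makes the following attempt for each.
Algorithm~\ref{alg:simplex} is used with Bland's rule, and everything outside it is computed exactly.
\begin{enumerate}
\item Run Algorithm~\ref{alg:simplex} on the Phase-I problem
\[
  \min\{\bs 1^T(\bs s+\bs s') \mid \bs A\bs x+\bs s-\bs s'=\bs b,\ \ \bs x,\bs s,\bs s'\ge\bs 0\},
\]
starting with $s_i$ basic if $b_i\ge0$ and $s_i'$ basic otherwise.
Verify that the result is a basis with $\bs z\ge\bs 0$ and $\bs r\ge\bs 0$.
\item If its value is positive, report \underline{infeasible}.
Otherwise $\bs b$ is a nonnegative combination of the basic columns that belong to $\bs A$.
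Extend these to a basis of $\bs A$, which is then feasible.
\item Run Algorithm~\ref{alg:simplex} on~\eqref{eq:lp} from this basis, and evaluate~\eqref{eq:vectors} at the result.
If an index $e$ is returned and $\bs z\ge\bs 0$, $r_e<0$, $\bs d\le\bs 0$, report \underline{unbounded}.
\item Record the basic solution if $\bs z\ge\bs 0$, and record $\bs y$ if $\bs r\ge\bs 0$.
If the best primal and dual solutions recorded so far form a $\delta$-optimality certificate, return it.
\end{enumerate}
An \underline{error}, a singular basis matrix or a failed verification ends the attempt.

\begin{theorem}[Termination and correctness]
\label{thm:delta}
Suppose that, for all $K>1$ and $\tau^\star>0$, the sequence contains a pair satisfying~\eqref{eq:window}.
Then the procedure is $\delta$-complete.
\end{theorem}

\begin{proof}
Every answer is correct.
A feasible point of~\eqref{eq:lp} would give the Phase-I problem the value zero, the conditions in step~3 prove unboundedness, and a certificate shows by weak duality that the LP is feasible and bounded.
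These three situations exclude one another, so it remains to prove termination.

Each attempt is finite.
Apply Theorem~\ref{thm:correct} to the Phase-I problem and to each of the finitely many feasible bases of~\eqref{eq:lp}, and take the largest $K$ and the smallest $\tau^\star$.
Unless it has already stopped, the procedure reaches a pair satisfying~\eqref{eq:window} for these constants.
In that attempt, each call to Algorithm~\ref{alg:simplex} returns the result of the exact run, which under Bland's rule is an optimal basis or a proof of unboundedness.
The Phase-I objective is nonnegative, so step~1 succeeds.
Then either step~2 or step~3 gives an answer, or step~4 records a pair with gap zero.
\qed
\end{proof}

The hypothesis holds for the diagonal enumeration in~\cite{cssz} of two positive sequences $\epsilon_i\to0$ and $\tau_j\to0$: first choose $\tau_j\le\tau^\star$, and then $\epsilon_i\le\tau_j/K$.
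It also holds for the single sequence $(4^{-k},2^{-k})$, $k\ge1$, a schedule of the kind anticipated in~\cite{eng}.

\section{Conclusion}
\label{sec:conclusion}

The agreement between the floating-point and the exact simplex method does not depend on backward stability.
It follows because there are finitely many exact runs with nonzero pivots, and an accurate enough floating-point run follows one of them.
Like the original theorem, ours asserts only that suitable parameters exist.
The constant $K$ is far too large to guide an implementation, and we do not recover the explicit backward error bounds of~\cite{bartels,cssz}, which describe the update at a fixed precision.
Finding realistic values of $K$ is a separate problem, for which such bounds remain relevant.

\appendix

\section{Necessity of the Tolerance in the Ratio Test}
\label{app:ties}

This appendix is not used in the proofs above.
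It explains why line~\ref{line:J} of Algorithm~\ref{alg:simplex} follows the proof in~\cite{cssz} rather than the pseudocode.

\begin{proposition}[Failure of the plain ratio test]
Let $\base=(1,2,3)$ and
\[
  \bs A=\begin{bmatrix}2&0&0&6\\-1&1&0&-2\\1&0&1&4\end{bmatrix},\qquad
  \bs b=\begin{bmatrix}2\\-2/3\\4/3\end{bmatrix},\qquad
  \bs c=(0,0,0,-1)^T .
\]
Use binary arithmetic with $t$ significant digits and rounding to nearest.
For every $t\ge2$ and every $\tau>0$, the algorithm with the plain ratio test of Remark~\ref{rem:plain} departs from the exact run in the first iteration.
\end{proposition}

\begin{proof}
The exact run has $\bs z=(1,1/3,1/3)^T$, $\bs r=\bs c$, $e=4$ and $\bs d=(3,1,1)^T$.
All three ratios equal $1/3$, so it takes $l=1$.

In floating-point arithmetic, $\bs A$ and $\bs c$ are stored exactly.
The factorization is exact, with nonzero multipliers $-1/2$ and $1/2$ and with $\bs U=\operatorname{diag}(2,1,1)$.
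Moreover, $\hbs y=\bs 0$ and $\hbs r=\bs c$.
If $\tau\ge1$, the algorithm wrongly reports \underline{optimal}.
If $\tau<1$, it finds $e=4$, $\hbs d=\bs d$ and $D=\{1,2,3\}$.

Put $\theta=\fl(1/3)\in[1/4,1/2]$, so that $\hbs b=(2,-2\theta,4\theta)^T$.
By Sterbenz's lemma~\cite[Theorem~2.5]{higham}, the difference of two floating-point numbers $p,q$ with $q/2\le p\le2q$ is computed exactly.
Hence
\[
  \hbs z=(1,\ 1-2\theta,\ 4\theta-1)^T,
  \qquad
  \hbs u=(\theta,\ 1-2\theta,\ 4\theta-1)^T .
\]
The differences $\hat u_2-\hat u_1=1-3\theta$ and $\hat u_3-\hat u_1=3\theta-1$ are nonzero, because $1/3$ is not dyadic.
One of them is therefore negative, and the plain test takes $l\ne1$.
\qed
\end{proof}

\end{document}
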